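# Protected Unbiased Dimension Reduction: Gaussian Tails near the Barvinok–Pataki Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussian random projection preserves any given squared length approximately. The Barvinok–Pataki theorem preserves any $d$ quadratic statistics exactly in dimension at most $\sqrt{2d}$, but it controls no others. We prove that one unbiased random linear map can do both. For all $d$ and $M$ there is such a map with at most $M+45\sqrt d$ rows. It keeps the $d$ statistics on every realization, and the moment generating function of every quadratic response is at most that of an $M$-row Gaussian matrix, on the natural symmetric range. When $M=o(\sqrt d)$, $(1+o(1))\sqrt{2d}$ rows suffice. Both leading terms are optimal. For the Johnson–Lindenstrauss guarantee with small distortion $\varepsilon$ and failure probability $\delta\le c/d^2$, we show that the optimal dimension is $\sqrt{2d}+\Theta(\varepsilon^{-2}\log(1/\delta))$. The lower bound allows biased maps. The upper bounds are existence results, proved from second-order optimality conditions for two potentials.

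## 1 Introduction

Sketching, nearest-neighbor search and semidefinite rounding all replace vectors $x\in\mathbb R^n$ by images $\Pi x\in\mathbb R^m$ with $m\ll n$. Two classical theorems say how small $m$ can be. If lengths may change by a factor $1\pm\varepsilon$, a random $\Pi$ with $O(\varepsilon^{-2}\log N)$ rows handles $N$ vectors without knowing them (Johnson and Lindenstrauss, 1984). If $d$ known lengths or inner products must not change at all, $\sqrt{2d}$ rows suffice (Barvinok, 1995; Pataki, 1998).

We seek both guarantees from the same map. The question comes from Wang and Li (2026), who sparsify a probability vector under three requirements. Their output is *unbiased*, it *protects* $d$ given statistics on every draw, and its accuracy is certified for *responses* revealed only later. They find that each protected statistic costs one atom. We impose these requirements on the Gram matrix $X=\Pi^\top\Pi$, with rank in place of support size, and we ask for exponential tails in place of a variance bound.

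**The benchmark for all responses.** A response is a symmetric matrix $G$, and $\langle G,X\rangle=\operatorname{tr}(GX)$ estimates $\operatorname{tr}G$. For example, $G=xx^\top$ gives $\|\Pi x\|^2$. If $\Pi$ has $M$ rows of independent $N(0,1/M)$ entries, then $\log\mathbb E e^{\langle G,X\rangle}$ equals

$$\Lambda_M(G)=-\tfrac M2\log\det\bigl(I-\tfrac2MG\bigr),\qquad G\prec\tfrac M2I .$$

We call a random matrix $X\succeq0$ **$M$-dominated** if

$$\mathbb E e^{\langle G,X\rangle}\le e^{\Lambda_M(G)}\qquad\text{for all symmetric }G\text{ with }\|G\|<M/2. \tag{1}$$

Such a matrix inherits the standard Chernoff bounds of a Gaussian sketch with unchanged constants. *How large must its rank be if it also protects $d$ statistics?*

**Answer.** The rank is of order $M+\sqrt d$. It is $(1+o(1))\max\{M,\sqrt{2d}\}$ when either term dominates. In particular, an $M$-row sketch can be made exact on any $o(M^2)$ statistics by adding $o(M)$ rows.

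Appending correction rows to a Gaussian sketch does not achieve this. Suppose all inner products in a subspace of dimension $r\gg M$ are protected. The sketch stretches some squared length in that subspace by about $r/M$, and further rows can only increase it.

**Contributions.**

1. **Gaussian tails with exact protection (Theorem 1).** We prove the rank bound above. The rank bound and the protection hold on every realization.
2. **The optimal dimension for lengths (Theorem 2).** The Johnson–Lindenstrauss guarantee needs only $O(\varepsilon^{-2}\log(1/\delta))$ rows beyond $\sqrt{2d}$. For small $\varepsilon$ and $\delta\le c/d^2$, this surplus is necessary even when it is much smaller than $\sqrt d$.
3. **Mixed rank reduction (Corollary 6).** The exact and the approximate rank reduction theorems for semidefinite programs hold for one and the same solution.

Section 2 gives the setup, Sections 3 and 4 the theorems, and Section 5 their consequences and limits. The longer proofs are in the appendices.

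## 2 Problem, benchmark, and examples

Let $\mathbb S^n$ be the space of real symmetric $n\times n$ matrices. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. Logarithms are natural.

Fix an integer $d\ge1$ and a subspace $\mathcal A\subseteq\mathbb S^n$ of dimension at most $d$. A matrix $X\succeq0$ is **protected** if

$$\langle A,X\rangle=\operatorname{tr}A\qquad\text{for all }A\in\mathcal A .$$

A random $X$ is protected if this holds almost surely, and **unbiased** if $\mathbb EX=I$. If $\operatorname{rank}X\le m$, we write $X=\Pi^\top\Pi$ with $\Pi\in\mathbb R^{m\times n}$ and use the same words for $\Pi$.

**Proposition 1 (What domination certifies).** *Let $X=\Pi^\top\Pi$ be protected and $M$-dominated.*

*(a) $X$ is unbiased, and $\operatorname{Var}\langle G,X\rangle\le\frac2M\min_{A\in\mathcal A}\|G-A\|_F^2$ for every $G$.*

*(b) For every $G$, every $A\in\mathcal A$ and every $z>0$,*

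$$\mathbb P\Bigl(\langle G,X-I\rangle>2\|G-A\|_F\sqrt{z/M}+2\|G-A\|\,z/M\Bigr)\le e^{-z}.$$

*(c) For every unit vector $x$ and $0<\varepsilon<1/2$,*

$$\mathbb P\bigl(\bigl|\|\Pi x\|^2-1\bigr|>\varepsilon\bigr)\le2e^{-M(\varepsilon^2/4-\varepsilon^3/6)}.$$

*(d) If such an $X$ with rank at most $m$ exists for all $n$ and $\mathcal A$, then $m\ge\max\{M,\sqrt{2d}-3/2\}$.*

*Proof.* Protection gives $\langle G,X-I\rangle=\langle G-A,X-I\rangle$, so we may take $A=0$. Expanding (1) at $\lambda G$ to second order in $\lambda$ gives (a). For $2|\lambda|\|G\|<M$, the power series of the logarithm gives

$$\Lambda_M(\lambda G)-\lambda\operatorname{tr}G\le\frac{\lambda^2\|G\|_F^2/M}{1-2|\lambda|\|G\|/M}, \tag{2}$$

and (b) is the usual sub-gamma tail bound. For (c), apply Markov's inequality with $G=\frac M2(1-1/a)xx^\top$ and $a=1\pm\varepsilon$. Each tail is at most $(ae^{1-a})^{M/2}$.

For (d), sum (a) over an orthonormal basis of $\mathbb S^n$ and use $\operatorname{tr}X^2\ge(\operatorname{tr}X)^2/m$. This gives $n^2/m-n\le n(n+1)/M$, so $m\ge M$ on letting $n\to\infty$. Finally, if $n(n+1)/2\le d$, the choice $\mathcal A=\mathbb S^n$ forces $X=I$. The largest such $n$ is at least $\sqrt{2d}-3/2$. ∎

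**Examples of protected statistics.** The matrix $A=(x-y)(x-y)^\top$ protects the distance between $x$ and $y$, and $A=xy^\top+yx^\top$ protects their inner product. The covariance matrix of a class protects the total variance of that class. After a change of variables, the $A$'s can be the constraints and the objective of a semidefinite program.

## 3 Gaussian tails with exact protection

**Theorem 1 (Protected Gaussian domination).** *For all $n$, $\mathcal A$ and integers $M\ge1$, there is a protected, unbiased, $M$-dominated random matrix $X$ such that, almost surely,*

$$\operatorname{rank}X\le M+\min\Bigl\{45\sqrt d,\ \ \sqrt{2d}+22\,M^{1/2}d^{1/4}\Bigr\}.$$

By Proposition 1(d), this rank is optimal up to an absolute constant. It is optimal up to a factor $1+o(1)$ when $M/\sqrt d$ tends to $0$ or to $\infty$. We have not optimized the constants $45$ and $22$.

### 3.1 The nearest earlier results

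| Result | Exact statistics | Other responses | Dimension |
|---|---|---|---|
| Gaussian sketch; So, Ye and Zhang (2008) | none | Gaussian tails | $M$ |
| Barvinok (1995); Pataki (1998) | any $d$ | no guarantee | at most $\sqrt{2d}$ |
| Jain (2026) | none required | distances among $N$ known points | $O(\varepsilon^{-2}\log(2+\varepsilon^2N))$ |
| Wang and Li (2026), on rank-one atoms | any $d$ | variance bound of Proposition 1(a) | $M+d$ |
| **Theorem 1** | any $d$ | all of (1) | $M+O(\sqrt d)$ |
| **Theorem 2** | any $d$ | each length, with probability $1-\delta$ | $\sqrt{2d}+O(\varepsilon^{-2}\log\frac1\delta)$ |

For the fourth row, write $I=\sum_ip_iv_iv_i^\top$ using a finite distribution with Gaussian moments up to order four, and sparsify $p$. That procedure can only reweight the rows $v_i$. Letting the rows move lowers the cost of protection from $d$ to order $\sqrt d$.

Jain halves the rank repeatedly by a matrix partial coloring. One would expect that method to tolerate $cm^2$ further equations at rank $m$, for a small constant $c$, and so to give dimension $O(\sqrt d+\varepsilon^{-2}\log N)$ for a known point set. Our theorems also give the exact Gaussian constants, one law for all quadratic responses, the leading term $\sqrt{2d}$, and a matching lower bound on the surplus.

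### 3.2 How the bound is reached

*Reduction to one test function.* The following standard argument produces a law from deterministic statements.

**Lemma 2 (Separation).** *Let $(f_\alpha)$ be continuous real functions on a compact metric space $\mathcal K$. Suppose every finite convex combination of them takes a value at most $1$ somewhere on $\mathcal K$. Then some law on $\mathcal K$ satisfies $\mathbb Ef_\alpha\le1$ for all $\alpha$.*

*Proof.* For $f_1,\dots,f_N$, the convex hull of the image of $\mathcal K$ in $\mathbb R^N$ is compact. If it missed $(-\infty,1]^N$, a separating hyperplane would give a convex combination exceeding $1$ everywhere. So every finite subfamily has a suitable law. Weak compactness of the set of laws gives one for the whole family. ∎

We will compose such laws by conditioning. In each case the suitable laws form a nonempty compact set with closed graph as the input varies, so a measurable choice exists.

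*Obstacle 1: the constraints remove noise in unknown directions.* Noise added to the rows of $\Pi$ is what keeps a Gaussian sketch isotropic on average. Protection forbids up to $d$ directions of this noise, and they change with $\Pi$. The next lemma shows that a remainder of small trace makes up for all of them, with no loss in the tails.

**Lemma 3 (Low rank plus small trace).** *For every integer $j\ge1$ there are random matrices $X_0,Y\succeq0$ with*

$$\operatorname{rank}X_0\le j,\qquad\operatorname{tr}Y\le(d+1)/j,$$

*such that $X_0+Y$ is protected and $\mathbb Ee^{\langle G,X_0+Y\rangle}\le e^{\Lambda_j(G)}$ for all $G\prec\frac j2I$.*

The proof (Appendix A) minimizes the solution of a Stein equation for the Wishart distribution. At a minimizer, the first-order gain from $Y$ pays for the second-order loss from the forbidden directions.

*Obstacle 2: the remainder can have large rank.* We reduce it at a cost proportional to its trace. For $t\ge0$ and $tG\prec I$, put

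$$G^{[t]}=G(I-tG)^{-1}.$$

Then $\partial_tG^{[t]}=(G^{[t]})^2\succeq0$, so $G^{[t]}$ increases with $t$.

**Lemma 4 (Rank reduction paid for by trace).** *Let $Y_0\succeq0$, $D\ge24$ and $t\ge26\operatorname{tr}(Y_0)/D$. There is a random $Y\succeq0$ with $Y-Y_0\in\mathcal A^\perp$ and $\operatorname{rank}Y\le\sqrt{2(d+D)}$ such that*

$$\mathbb Ee^{\langle G,Y\rangle}\le e^{\langle G^{[t]},Y_0\rangle}\qquad\text{whenever }tG\prec I .$$

*Moreover, $\operatorname{tr}Y=\operatorname{tr}Y_0$ and $\mathbb EY=Y_0$.*

The proof (Appendix B) repeatedly halves the dimension of the current face of the feasible set. A difference of two matrix entropies bounds the cost of each halving.

*Assembling the two lemmas.*

*Proof of Theorem 1.* Unbiasedness will follow from Proposition 1(a). Let $\lambda_j(g)=-\frac j2\log(1-2g/j)$, so that $\Lambda_j(G)$ is the sum of $\lambda_j$ over the eigenvalues of $G$. Fix $\|G\|<M/2$. Both constructions start from Lemma 3, which gives $\operatorname{tr}Y\le2d/j$.

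*First bound.* Take $b=\lceil\sqrt d\rceil$ and $j=M+16b$. Move the $b$ largest spectral terms of $Y$ into $X_0$. What remains satisfies $\|Y\|\le2d/(jb)\le2b/j$. Apply Lemma 4 to this $Y$ with $D=52d$ and $t=1/j$. Call the result $Y'$ and put $X=X_0+Y'$. Then $X$ is protected, and

$$\operatorname{rank}X\le M+17b+\sqrt{106d}\le M+45\sqrt d .$$

Since $t\|G\|\le1/2$, we have $G^{[t]}-G\preceq2tG^2$. Conditioning on $(X_0,Y)$ therefore gives

$$\log\mathbb Ee^{\langle G,X\rangle}\le\Lambda_j(G)+\frac{4b}{j^2}\|G\|_F^2 .$$

For $|g|<M/2$,

$$\lambda_M'(g)-\lambda_j'(g)=\frac{2g\,(1/M-1/j)}{(1-2g/M)(1-2g/j)},$$

and the denominator lies in $(0,4)$. Integrating from $0$ gives $\lambda_M(g)-\lambda_j(g)\ge\frac14g^2(1/M-1/j)\ge4bg^2/j^2$. This proves (1).

*Second bound.* Take

$$D=24M^{1/2}d^{3/4},\qquad j=\lceil M(1+78d/D)\rceil,\qquad t=\frac{52d}{jD},$$

so that $3t+2/j\le2/M$. Apply Lemma 4 to all of $Y$, and again put $X=X_0+Y'$. This matrix is protected, and

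$$\operatorname{rank}X\le j+\sqrt{2d}+\frac D{\sqrt{2d}}\le M+\sqrt{2d}+22M^{1/2}d^{1/4}.$$

We have $G\preceq G^{[t]}\prec\frac j2I$, so $\log\mathbb Ee^{\langle G,X\rangle}\le\Lambda_j(G^{[t]})$. The derivative of $g\mapsto\lambda_j(g^{[t]})$ is

$$\frac1{(1-tg)(1-(t+2/j)g)}=\frac1{1-\kappa g},\qquad \kappa=2t+\frac2j-t\Bigl(t+\frac2j\Bigr)g .$$

For $|g|<M/2$ we have $0<\kappa\le3t+2/j\le2/M$. The derivative is thus at most $\lambda_M'(g)$ for $g>0$ and at least $\lambda_M'(g)$ for $g<0$. Hence $\lambda_j(g^{[t]})\le\lambda_M(g)$, which proves (1). ∎

## 4 For lengths the two costs add

Let $m^*(d,\varepsilon,\delta)$ be the least $m$ with the following property. For all $n$ and $\mathcal A$ there is a protected random $\Pi\in\mathbb R^{m\times n}$, unbiased or not, such that

$$\mathbb P\bigl(\bigl|\|\Pi x\|^2-1\bigr|>\varepsilon\bigr)\le\delta\qquad\text{for every unit vector }x .$$

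**Theorem 2 (Protected Johnson–Lindenstrauss dimension).** *There are absolute constants $c,C>0$ such that the following hold.*

*(i) For $0<\varepsilon,\delta\le1/2$,*

$$m^*(d,\varepsilon,\delta)\le\sqrt{2d}+C\varepsilon^{-2}\log(1/\delta).$$

*This bound is attained by an unbiased law that satisfies $\mathbb P\bigl(|\langle G,X\rangle-\operatorname{tr}G|>\varepsilon\operatorname{tr}G\bigr)\le\delta$ for every $G\succeq0$.*

*(ii) For $0<\varepsilon\le c$ and $0<\delta\le c/d^2$,*

$$m^*(d,\varepsilon,\delta)\ge\sqrt{2d}+c\,\varepsilon^{-2}\log(1/\delta).$$

The separate classical lower bounds give only the larger of the two terms in (ii). Part (ii) shows that the dimensions spent on protection cannot also supply the accuracy, however many there are.

*Proof of (i).* Let $b=\lceil72\varepsilon^{-2}\log(4/\delta)\rceil$. Consider the following property of a random matrix $Z$:

$$\log\mathbb Ee^{\lambda(\langle B,Z\rangle-1)}\le2\lambda^2/b\qquad\text{for }B\succeq0,\ \operatorname{tr}B=1,\ |\lambda|\le b/4. \tag{3}$$

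Taking $\lambda=\pm\varepsilon b/12$ shows that (3) implies $\mathbb P(|\langle B,Z\rangle-1|>\varepsilon/3)\le\delta/2$. By (2), every $M$-dominated matrix with $M\ge b$ satisfies (3).

If $b\ge\sqrt d$, Theorem 1 with $M=b$ gives rank at most $46b$, and we are done. Otherwise, apply it with $M=\lceil\sqrt d\rceil$. Write the result as $\Pi_1^\top\Pi_1$, where $\Pi_1$ has $k=\lfloor47\sqrt d\rfloor$ rows.

Given $\Pi_1$, apply Lemma 4 in $\mathbb S^k$ to $Y_0=I_k$, with protected space $\Pi_1\mathcal A\Pi_1^\top$, $D=26kb$ and $t=1/b$. Put $X=\Pi_1^\top Y\Pi_1$. This matrix is protected and unbiased, and its rank is at most $\sqrt{2d}+D/\sqrt{2d}\le\sqrt{2d}+865b$.

Conditionally on $\Pi_1$, the matrix $Y$ satisfies (3), because $\operatorname{tr}(\lambda B)^{[t]}\le\lambda+2t\lambda^2$. For $G\succeq0$ we also have $\Pi_1G\Pi_1^\top\succeq0$. So, with probability at least $1-\delta$, each of the two stages changes the response by a factor within $1\pm\varepsilon/3$. The product of the two factors is within $1\pm\varepsilon$. ∎

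*Proof idea for (ii).* We build a space $V$ of about $bn$ permitted perturbations of $I_n$, where $b\asymp\varepsilon^{-2}\log(1/\delta)$, and protect $V^\perp$. The space is made from matrices that are block diagonal in random bases. Preserving finitely many lengths makes every block small. A uniform estimate over subspaces then shows that few eigenvalues of $X$ can vanish. Appendix C gives the proof.

## 5 Consequences and scope

**Corollary 5 (Quadratically many statistics are free).** *If $\varepsilon,\delta\to0$ and $d=o(\varepsilon^{-4}\log^2(1/\delta))$, then*

$$m^*(d,\varepsilon,\delta)=(4+o(1))\,\varepsilon^{-2}\log(1/\delta).$$

*Proof.* The upper bound follows from Theorem 1 and Proposition 1(c). Burr, Gao and Knoll (2018) prove that the optimal dimension without protection is $(4+o(1))\varepsilon^{-2}\log(1/\delta)$ as $\varepsilon,\delta\to0$. ∎

**Corollary 6 (Exact and approximate rank reduction together).** *Let $X_*\succeq0$, let $A_1,\dots,A_d$ be symmetric, let $B_1,\dots,B_N\succeq0$, and let $0<\varepsilon\le1/2$. Some $X'\succeq0$ of rank at most $\sqrt{2d}+C\varepsilon^{-2}\log(2N)$ satisfies, for all $i$ and $l$,*

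$$\langle A_i,X'\rangle=\langle A_i,X_*\rangle,\qquad|\langle B_l,X'-X_*\rangle|\le\varepsilon\langle B_l,X_*\rangle .$$

*In particular, any $N$ points in Euclidean space embed linearly in dimension $\sqrt{2d}+O(\varepsilon^{-2}\log N)$ with $d$ prescribed distances unchanged and all others within a factor $1\pm\varepsilon$.*

*Proof.* Protect the matrices $X_*^{1/2}A_iX_*^{1/2}$ and apply Theorem 2(i) with $\delta=1/(2N)$. By a union bound, $X'=X_*^{1/2}XX_*^{1/2}$ works with probability at least $1/2$. ∎

**What is not proved.** We give no efficient sampler. Inequality (1) is not claimed for responses with eigenvalues below $-M/2$, so we do not obtain Gaussian small-ball estimates. There is also a gap for the full guarantee (1) when $\log d\ll M\ll\sqrt d$. The surplus over $\sqrt{2d}$ is then at least of order $M$, by Proposition 1(c) and Theorem 2(ii), whereas Theorem 1 uses order $M^{1/2}d^{1/4}$.

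## 6 Related work and conclusion

The three requirements, the residual form of the variance, and the descent through faces of the feasible set follow Wang and Li (2026). Inequality (10) below plays the role of their residual covariance bridge. In both arguments, concavity controls a covariance that changes with the state.

Passing from deterministic statements to a law by separation is familiar in discrepancy theory (Dadush et al., 2019; Ercan, 2026). So are walks that respect linear constraints and have controlled covariance (Lovett and Meka, 2015; Bansal, 2019). Lemma 3 combines the generator form of Stein's method (Barbour, 1990) with the Wishart process (Bru, 1991). Averaging a second-order condition over tangent directions comes from the analysis of low-rank semidefinite programming (Mei et al., 2017). The uniform estimate in Appendix C is a relative of the uncertainty relations for random bases of Fawzi, Hayden and Sen (2013).

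For probability vectors, $d$ exact statistics cost $d$ atoms. For linear maps they cost order $\sqrt d$ dimensions, and the Gaussian tail bounds survive with their constants. An efficient sampler, and the exact surplus for indefinite responses, remain open.

## Appendix A. Proof of Lemma 3

Add $I$ to $\mathcal A$, so that $\dim\mathcal A\le d+1$, and put $\tau=(d+1)/j$. Every protected matrix now has trace $n$. The pairs $(X_0,Y)$ allowed by the lemma therefore form a compact set.

For $G\prec\frac j2I$ let $e_G(X)=\exp(\langle G,X\rangle-\Lambda_j(G))$. Fix a finite convex combination $\Phi=\sum_\alpha c_\alpha e_{G_\alpha}$. By Lemma 2, it suffices to find an allowed pair with $\Phi(X_0+Y)\le1$.

### A.1 The potential

For $0\le s\le1$ put

$$G_s=sG\Bigl(I-\frac{2(1-s)}jG\Bigr)^{-1}.$$

Then $G_0=0$, $G_1=G$ and $G_s\prec\frac j2I$. Differentiating each eigenvalue gives

$$s\,\partial_sG_s=G_s-\tfrac2jG_s^2,\qquad s\,\partial_s\Lambda_j(G_s)=\operatorname{tr}G_s .$$

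Consequently

$$-s\,\partial_se_{G_s}(X)=e_{G_s}(X)\Bigl[\langle G_s,I-X\rangle+\tfrac2j\operatorname{tr}(G_s^2X)\Bigr]. \tag{4}$$

Define

$$U(X)=\sum_\alpha c_\alpha\int_0^1\bigl(e_{G_{\alpha,s}}(X)-1\bigr)\frac{ds}s .$$

For a function $\varphi$ of a matrix, abbreviate

$$\int\varphi(G)\,d\nu_X=\sum_\alpha c_\alpha\int_0^1\varphi(G_{\alpha,s})\,e_{G_{\alpha,s}}(X)\frac{ds}s .$$

Since $G_s=O(s)$, the function $U$ is smooth. Its gradient is $\int G\,d\nu_X$, and its second derivative in direction $Z$ is $\int\langle G,Z\rangle^2d\nu_X$. In particular $U$ is convex. Integrating (4) against $ds/s$ gives

$$1-\Phi(X)=\langle\nabla U(X),I-X\rangle+\frac2j\int\operatorname{tr}(G^2X)\,d\nu_X . \tag{5}$$

### A.2 Optimality conditions

Let $P_{\mathcal A}$ be the orthogonal projection onto $\mathcal A$. For $K>0$ put

$$f(X)=U(X)+K\|P_{\mathcal A}(X-I)\|_F^2 .$$

Minimize $f(\Pi^\top\Pi+Y)$ over $\Pi\in\mathbb R^{j\times n}$ and $Y\succeq0$ with $\operatorname{tr}Y\le\tau$. A minimizer exists, because $U$ has an affine lower bound and the penalty is at least $K(\operatorname{tr}X-n)^2/n$. At a minimizer, write

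$$X=\Pi^\top\Pi+Y,\qquad S=\nabla f(X),\qquad\sigma=\max\{0,-\lambda_{\min}(S)\}.$$

*First order.* Stationarity in $\Pi$ gives $\Pi S=0$. The matrix $Y$ minimizes $\langle S,\cdot\rangle$ over its convex feasible set, so $\langle S,Y\rangle=-\sigma\tau$. Hence

$$j\,\langle S,I-X\rangle=j\operatorname{tr}S+(d+1)\sigma . \tag{6}$$

*Second order.* Let $\mathcal T\subseteq\mathbb R^{j\times n}$ be the orthogonal complement of $\{\Pi A:A\in\mathcal A\}$. Its codimension is at most $d+1$. Replacing $\Pi$ by $\Pi+\eta H$ changes $X$ by

$$\eta(\Pi^\top H+H^\top\Pi)+\eta^2H^\top H .$$

For $H\in\mathcal T$ the first term is orthogonal to $\mathcal A$, so the Hessian of the penalty vanishes on it. The coefficient of $\eta^2$ in $f$ must be nonnegative, that is,

$$\operatorname{tr}(HSH^\top)+2\int\langle\Pi G,H\rangle^2d\nu_X\ge0\qquad(H\in\mathcal T).$$

Sum this over an orthonormal basis of $\mathcal T$. The quadratic form $H\mapsto\operatorname{tr}(HSH^\top)$ has trace $j\operatorname{tr}S$ on the whole space, and it is at least $-\sigma$ on each unit vector of $\mathcal T^\perp$. Its trace on $\mathcal T$ is therefore at most the right side of (6). By Bessel's inequality, the terms $\langle\Pi G,H\rangle^2$ sum to at most $\|\Pi G\|_F^2\le\operatorname{tr}(G^2X)$. Dividing by $j$ gives

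$$\langle S,I-X\rangle+\frac2j\int\operatorname{tr}(G^2X)\,d\nu_X\ge0 .$$

Since $S=\nabla U(X)+2KP_{\mathcal A}(X-I)$, identity (5) turns this into

$$\Phi(X)+2K\|P_{\mathcal A}(X-I)\|_F^2\le1 .$$

Let $K\to\infty$. As $\Phi\ge0$, we have $P_{\mathcal A}(X-I)\to0$. In particular $\operatorname{tr}X\to n$, so the minimizers stay bounded. Any limit point gives an allowed pair $(\Pi^\top\Pi,Y)$ with $\Phi(\Pi^\top\Pi+Y)\le1$. ∎

## Appendix B. Proof of Lemma 4

### B.1 Facts about matrix entropy

Say that $H\in\mathbb S^n$ is *supported on* $Y\succeq0$ if $\operatorname{range}H\subseteq\operatorname{range}Y$. Define

$$J_Y(G)=\int_0^1Y^sGY^{1-s}ds,\qquad q_Y(G)=\langle G,J_Y(G)\rangle .$$

In an eigenbasis of $Y$, the operator $J_Y$ multiplies entry $(i,l)$ by the logarithmic mean of the eigenvalues $y_i$ and $y_l$. It is therefore invertible on the matrices supported on $Y$, where it defines the Euclidean norm

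$$\|H\|_Y^2=\langle H,J_Y^{-1}H\rangle=\sup_G\bigl\{2\langle G,H\rangle-q_Y(G)\bigr\}.$$

Let $H_1,\dots,H_k$ be orthonormal for this norm. Bessel's inequality, and the bound of the logarithmic mean by the arithmetic mean, give

$$\sum_i\langle G,H_i\rangle^2\le q_Y(G)\le\operatorname{tr}(G^2Y). \tag{7}$$

By the theorem of Lieb (1973), $Y\mapsto\operatorname{tr}(GY^sGY^{1-s})$ is concave on $Y\succeq0$ for $0<s<1$. Thus $Y\mapsto q_Y(G)$ is concave, nonnegative and homogeneous of degree one. It follows that $q_{Y+8Y_0}\ge8q_{Y_0}$ for $Y,Y_0\succeq0$, and hence

$$\|H\|_{Y+8Y_0}^2\le\tfrac18\|H\|_{Y_0}^2\qquad\text{for }H\text{ supported on }Y_0. \tag{8}$$

Let $\mathcal E(Y)=-\operatorname{tr}(Y\log Y)$. Its second derivative in a direction $H$ supported on $Y$ is $-\|H\|_Y^2$. The entropy of a mixture of two density matrices exceeds the weighted average of their entropies by an amount between $0$ and the entropy of the weights (Nielsen and Chuang, 2000, Section 11.3). For $\operatorname{tr}Y=\operatorname{tr}Y_0=\tau$, this gives

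$$0\le\mathcal E(Y)+\mathcal E(8Y_0)-\mathcal E(Y+8Y_0)\le\bigl(\log9+8\log\tfrac98\bigr)\tau\le\tfrac{13}4\tau . \tag{9}$$

### B.2 Halving the dimension of a face

For $Y\succeq0$, let $V(Y)$ be the space of $H\in\mathcal A^\perp$ supported on $Y$, and put $\Delta(Y)=\dim V(Y)$. Fix finitely many $c_\alpha>0$ and $G_\alpha$ with $tG_\alpha\prec I$. For $0\le u\le t$ put

$$\Phi_u(Y)=\sum_\alpha c_\alpha\exp\langle G_\alpha^{[u]},Y\rangle .$$

For $Y\succeq0$ this is nondecreasing in $u$.

**Lemma 7.** *Let $Y_0\succeq0$, $\tau=\operatorname{tr}Y_0$ and $\Delta=\Delta(Y_0)\ge24$. Let $u\ge0$ and $u+13\tau/\Delta\le t$. Then some $Y\succeq0$ satisfies*

$$Y-Y_0\in\mathcal A^\perp,\qquad\operatorname{tr}Y=\tau,\qquad\Delta(Y)\le\Delta/2,\qquad\Phi_u(Y)\le\Phi_{u+13\tau/\Delta}(Y_0).$$

*Proof.* Choose a $\|\cdot\|_{Y_0}$-orthonormal basis $B_1,\dots,B_\Delta$ of $V(Y_0)$, and put $F_a=J_{Y_0}^{-1}B_a$. Then $\|H\|_{Y_0}^2=\sum_a\langle F_a,H\rangle^2$ for $H\in V(Y_0)$.

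The function $\ell(Y)=\sum_aq_Y(F_a)$ is concave, and $\ell(Y_0)=\Delta$. The point $Y_0$ is relatively interior to the cone of positive semidefinite matrices supported on $Y_0$. On that cone, $\ell$ therefore has a supergradient $R$ at $Y_0$. Consider the compact set

$$\mathcal K=\{Y\succeq0:\ Y-Y_0\in V(Y_0),\ \operatorname{tr}Y=\tau,\ \langle R,Y-Y_0\rangle=0\}.$$

For $Y\in\mathcal K$ we have $\ell(Y)\le\Delta$ and $V(Y)\subseteq V(Y_0)$. By (7), every $\|\cdot\|_Y$-orthonormal family $(H_i)$ in $V(Y)$ then satisfies

$$\sum_i\|H_i\|_{Y_0}^2=\sum_a\sum_i\langle F_a,H_i\rangle^2\le\ell(Y)\le\Delta . \tag{10}$$

On $\mathcal K$ define the continuous functions

$$\theta(Y)=\frac4\Delta\bigl[\mathcal E(Y)+\mathcal E(8Y_0)-\mathcal E(Y+8Y_0)\bigr],\qquad\Psi(Y)=\Phi_{u+\theta(Y)}(Y).$$

By (9), $0\le\theta\le13\tau/\Delta$. Among the minimizers of $\Psi$ on $\mathcal K$, let $Y$ have least rank. Then

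$$\Phi_u(Y)\le\Psi(Y)\le\Psi(Y_0)\le\Phi_{u+13\tau/\Delta}(Y_0).$$

Suppose that $\Delta(Y)>\Delta/2$. Near $Y$, the function $\theta$ is smooth along $V(Y)$. We write $\theta'[H]$ and $\theta''[H]$ for its directional derivatives at $Y$. Consider the directions $H\in V(Y)$ with

$$\operatorname{tr}H=0,\qquad\langle R,H\rangle=0,\qquad\theta'[H]=0 .$$

They form a space of dimension $k>\Delta/2-3\ge3\Delta/8$, and small steps of either sign along them stay in $\mathcal K$. Let $H_1,\dots,H_k$ be a $\|\cdot\|_Y$-orthonormal basis of this space. By (8) and (10),

$$\sum_i\theta''[H_i]=-\frac4\Delta\Bigl(k-\sum_i\|H_i\|_{Y+8Y_0}^2\Bigr)\le-\frac4\Delta\Bigl(k-\frac\Delta8\Bigr)<-1 .$$

Put $\widehat G_\alpha=G_\alpha^{[u+\theta(Y)]}$ and $w_\alpha=c_\alpha e^{\langle\widehat G_\alpha,Y\rangle}>0$. Because $\theta'[H_i]=0$,

$$\Psi''[H_i]=\sum_\alpha w_\alpha\Bigl(\langle\widehat G_\alpha,H_i\rangle^2+\theta''[H_i]\operatorname{tr}(\widehat G_\alpha^2Y)\Bigr).$$

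Minimality and (7) give

$$0\le\sum_i\Psi''[H_i]\le\Bigl(1+\sum_i\theta''[H_i]\Bigr)\sum_\alpha w_\alpha\operatorname{tr}(\widehat G_\alpha^2Y).$$

The first factor is negative, so every $\widehat G_\alpha$, and hence every $G_\alpha$, vanishes on the range of $Y$. Then $\Psi$ is constant on the part of the line $Y+\eta H_1$ that lies in $\mathcal K$. Since $H_1$ is nonzero and traceless, this segment ends at a matrix of smaller rank. That contradicts the choice of $Y$. ∎

### B.3 Iteration

Start from the matrix $Y_0$ of Lemma 4 with parameter $t$, and apply Lemma 7 while $\Delta(Y)>D$. Each step lowers the parameter by $13\tau/\Delta(Y)$ and at least halves $\Delta(Y)$. The total decrease is thus at most $26\tau/D\le t$, so every step is permitted.

The final matrix satisfies $\Phi_0(Y)\le\Phi_t(Y_0)$. Its rank $r$ satisfies $r(r+1)/2-d\le\Delta(Y)\le D$. It therefore lies in the compact set

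$$\bigl\{Y\succeq0:\ Y-Y_0\in\mathcal A^\perp,\ \operatorname{tr}Y=\tau,\ \operatorname{rank}Y\le\sqrt{2(d+D)}\bigr\}.$$

Apply Lemma 2 on this set to the functions $\exp(\langle G,Y\rangle-\langle G^{[t]},Y_0\rangle)$. This gives the required law. Expanding its bound to first order at $G=0$ gives $\mathbb EY=Y_0$. ∎

## Appendix C. Proof of Theorem 2(ii)

### C.1 A hard instance

**Lemma 8.** *There is an absolute constant $c_0>0$ with the following property. Let $s,L,n$ be positive integers with $s\mid n$, put $b=Ls$, and suppose $n\ge32b$ and $\varepsilon\sqrt L\le c_0$. Then there are a subspace $V\subseteq\mathbb S^n$ with $\dim V\ge bn/4$ and a set $\mathcal U$ of at most $Ln9^s$ unit vectors such that*

$$Z\in V,\quad\max_{x\in\mathcal U}|x^\top Zx|\le\varepsilon\qquad\Longrightarrow\qquad\operatorname{rank}(I+Z)>n-b/8 .$$

*Proof.* Let $V_0$ be the space of traceless symmetric block-diagonal matrices with $n/s$ blocks of size $s$. Its dimension $q=n(s+1)/2-1$ lies in $[ns/2,ns]$. The space of all traceless symmetric matrices has dimension $Q\ge n^2/2$.

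Take independent Haar matrices $O_1,\dots,O_L\in SO(n)$ and put $V_l=O_lV_0O_l^\top$. For $0\le l\le L$, let $\mathcal P_l$ project $\mathbb S^n$ orthogonally onto $V_l$. The group $SO(n)$ acts irreducibly on the traceless symmetric matrices. So for $l\ge1$, $\mathbb E\mathcal P_l$ acts on them as the scalar $q/Q\le2s/n$.

*The subspace.* Define $T:\mathbb S^n\to\bigoplus_{l=1}^LV_l$ by $TZ=(\mathcal P_lZ)_l$. Then

$$\mathbb E\|TT^*-I\|_F^2=\sum_{l\ne l'}\mathbb E\operatorname{tr}(\mathcal P_l\mathcal P_{l'})\le Lq\cdot\frac{2b}n .$$

With probability at least $1/2$, the squared norm is at most twice this bound. On that event, at least $Lq/2\ge bn/4$ eigenvalues of $TT^*$ lie within $\eta=\sqrt{8b/n}\le1/2$ of $1$. Let $V$ be spanned by the corresponding eigenvectors of $T^*T$. Every $Z\in V$ is traceless and satisfies

$$\|(I-T^*T)Z\|_F\le\eta\|Z\|_F,\qquad\|Z\|_F^2\le2\sum_{l=1}^L\|\mathcal P_lZ\|_F^2 . \tag{11}$$

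*A uniform estimate.* Put $j=\lceil b/8\rceil$ and $F(B)=\sum_{l=1}^L\|\mathcal P_lB\|_*$. Fix $U,W\in\mathbb R^{n\times j}$ of operator norm at most one. Let $B=(UW^\top+WU^\top)/2$, so that $\|B\|_F^2\le j$. Then

$$\mathbb EF(B)\le L\sqrt n\,\sqrt{2sj/n}\le4j\sqrt L .$$

The map $\mathcal P_0$ takes the block-diagonal part and removes the trace, so it increases nuclear norms by a factor at most $2$. Also

$$\|O^\top BO-O'^\top BO'\|_*\le2\|B\|_F\|O-O'\|_F .$$

Hence $F(B)$ is a $4\sqrt{jL}$-Lipschitz function of $(O_1,\dots,O_L)$, for the $\ell_2$ sum of the Frobenius metrics.

A $\kappa$-Lipschitz function on $SO(n)^L$ exceeds its mean by $z$ with probability at most $\exp(-(n-2)z^2/(24\kappa^2))$ (Meckes, 2019, Theorem 5.17). The operator-norm unit ball of $\mathbb R^{n\times j}$ has a $1/4$-net of size at most $9^{nj}$. Take $z$ to be a large constant times $j\sqrt L$, and apply a union bound over pairs $(U,W)$ in the net. By bilinearity, the supremum over all pairs is at most twice the maximum over the net. So there is an absolute constant $C_1$ such that, with probability greater than $1/2$,

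$$F(P)\le C_1j\sqrt L\qquad\text{for every orthogonal projection }P\text{ of rank }j. \tag{12}$$

Fix rotations for which both events hold.

*The test vectors.* The rotated blocks determine $Ln/s$ subspaces of $\mathbb R^n$, each of dimension $s$. Let $\mathcal U$ be the union of $1/4$-nets of their unit spheres, each of size at most $9^s$.

Suppose $Z\in V$ satisfies $|x^\top Zx|\le\varepsilon$ on $\mathcal U$. Since $Z$ is traceless, $\mathcal P_lZ$ is its block-diagonal part in the $l$-th basis, and so $\|\mathcal P_lZ\|\le2\varepsilon$. By (11), $\|Z\|_F^2\le8\varepsilon^2Ln$.

Suppose $\ker(I+Z)$ contains a subspace of dimension $j$, and let $P$ project onto it. Then (11) and (12) give

$$j=|\langle Z,P\rangle|\le|\langle TZ,TP\rangle|+\eta\|Z\|_F\sqrt j\le2\varepsilon F(P)+8\varepsilon\sqrt{bLj}\le(2C_1+23)\,\varepsilon\sqrt L\,j .$$

This is impossible for $c_0=1/(2C_1+24)$. The kernel therefore has dimension at most $j-1<b/8$. ∎

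### C.2 Choice of parameters

Put $\beta=\varepsilon^{-2}\log(1/\delta)$. Even without protection, the Johnson–Lindenstrauss property in large ambient dimension requires $m\ge c_1\beta$ for small $\varepsilon$ and $\delta$, where $c_1>0$ is absolute (Jayram and Woodruff, 2013; Kane, Meka and Nelson, 2011). If $c_1\beta\ge2\sqrt{2d}$, then $m^*\ge\sqrt{2d}+c_1\beta/2$ and we are done.

Otherwise, let $c_2=\min\{c_0^2,c_1/7\}$ and set

$$L=\lfloor c_2\varepsilon^{-2}\rfloor,\qquad s=\bigl\lfloor\tfrac1{10}\log(1/\delta)\bigr\rfloor,\qquad b=Ls .$$

If the constant $c$ of the theorem is small enough, then $L\ge24$ and $s\ge1$. Hence $c_2\beta/40\le b\le\sqrt{2d}/32$.

Let $n$ be the largest multiple of $s$ not exceeding $\sqrt{2d}+b/4-1/2$. Then $\sqrt{2d}\le n\le2\sqrt d$, so Lemma 8 applies. Protect $\mathcal A=V^\perp$. This is allowed, because

$$\dim\mathcal A\le\tfrac12n\bigl(n+1-\tfrac b2\bigr)\le\tfrac12\bigl(n+\tfrac12-\tfrac b4\bigr)^2\le d .$$

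Since $\delta\le c/d^2$, the number of test vectors satisfies $|\mathcal U|\le n^29^s\le4d\,\delta^{-1/4}<1/\delta$.

Any law admitted in the definition of $m^*$ therefore has a protected realization $X=I+Z$ that preserves all squared lengths in $\mathcal U$ within $\varepsilon$. Protection means $Z\in V$. By Lemma 8 and $b\ge24s$,

$$m^*>n-\frac b8\ge\sqrt{2d}+\frac b8-s-\frac12\ge\sqrt{2d}+\frac b{16}\ge\sqrt{2d}+\frac{c_2}{640}\,\beta .\qquad∎$$
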